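# Exact Uniqueness of the Sharp Local Minimum in $\ell_1$-minimization Dictionary Learning: Finite Samples and Overcomplete Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the dictionary that generated a set of signals is the only sharp local minimum of the $\ell_1$ objective. Wang, Wu and Yu proved this for complete dictionaries and infinitely many samples. They also gave an asymptotic version for well-conditioned candidates of fixed sharpness. Under their no-cancellation assumption alone, we prove an exact statement for every sample size $n$: if the reference dictionary is complete, then almost surely no other dictionary, of any size, remains a sharp local minimum under every deletion of one sample. Spurious minima have sharpness at most an explicit multiple of $1/n$, without a conditioning restriction, and our basic bound is optimal including its constant. For sub-Gaussian coefficients, $O(K)$ samples therefore single out a complete reference dictionary with $K$ atoms. We also extend uniqueness to overcomplete reference dictionaries under a checkable condition on the supports of the codes. A Bernoulli Gaussian example shows that this condition cannot be dropped. The results give a recovery certificate with no tuning parameter and no false positives.

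**Keywords:** dictionary learning, $\ell_1$-minimization, sharp local minimum, overcomplete dictionary, rigidity

## 1 Introduction

Dictionary learning seeks a matrix whose columns, called atoms, represent given signals sparsely. In the standard noiseless model the signals are $x^{(i)}=D^*\alpha^{(i)}$, where $D^*\in\mathbb R^{d\times K}$ is the reference dictionary. It is *complete* if $K=d$ and *overcomplete* if $K>d$. A basic estimator minimizes the total $\ell_1$ norm of the coefficients over dictionaries with unit-norm atoms. This problem is not convex, so one needs a way to recognize $D^*$ among its local minima.

Conditions for $D^*$ to be a local minimum were found by Gribonval and Schnass (2010) and Wu and Yu (2018) in the complete case, and by Geng, Wang and Wright (2011) in the overcomplete case. Global guarantees are known for other formulations. These include row-by-row methods (Spielman et al., 2012; Sun et al., 2017), exact sparsity constraints (Hillar and Sommer, 2015; Cohen and Gillis, 2019) and volume criteria (Hu and Huang, 2023; Sun and Huang, 2025).

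The closest work is Wang, Wu and Yu (2020), henceforth WWY. For complete dictionaries, they show that only $D^*$ can be a *sharp* local minimum of the expected objective. Their finite sample theorem assumes bounded coefficients and fixes $\epsilon,\rho>0$. If $K\ln K/n\to0$, then with probability tending to one no other $D$ with $\|D^{-1}\|_2\le\rho$ has sharpness $\epsilon$. (We quote the arXiv version. As we recall it, the journal version makes the argument non-asymptotic, with a threshold of order $\sqrt{K\log n/n}$.) WWY leave open the overcomplete case and the choice of the perturbation level in their sharpness test.

The passage to finite samples is a real difficulty. In robust phase retrieval, Wang, Díaz and Jiang (2026) show that spurious sharp minima persist as $n\to\infty$ although the population landscape has none.

We strengthen the theorems of WWY in three ways.

1. Uniqueness becomes an almost sure statement for every $n$, with no threshold, moment assumption or bound on $D^{-1}$ (Theorem 3).
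2. The sharpness of every spurious minimum is bounded at the rate $1/n$ (Theorem 4), which is optimal (Proposition 5). A linear number of samples then suffices (Corollary 6).
3. Both the candidate and the reference may be overcomplete (Theorems 1, 3 and 4). An overcomplete reference requires a condition on the candidate, and without it uniqueness is false (Proposition 2).

Our method treats the relations "this signal lies in the span of these atoms" as a rigidity problem, a viewpoint due to Sitharam, Tarifi and Wang (2016). The use of one extra generic observation to discard finitely many false solutions appears in matrix completion (Pimentel-Alarcón et al., 2016). Rigidity after deletion of any one constraint is the redundant rigidity of Hendrickson (1992). The link between sharpness and a rank condition is due to WWY in the complete case.

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives the certificate. All proofs are in the Appendix.

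## 2 Preliminaries

Fix $d\ge2$. Let $\mathbb B_m$ be the set of $d\times m$ matrices of rank $d$ with unit-norm columns. For $D\in\mathbb B_m$, let $D_h$ be its $h$-th column, $D_T$ the columns indexed by $T$, and $M=D^\top D$. The reference $D^*\in\mathbb B_K$ has columns $a_j$. We write $D\simeq D^*$ if the two agree up to the order and signs of their columns. The letter $C$ denotes absolute constants.

Put $\|x\|_D=\min\{\|\beta\|_1:D\beta=x\}$. A *code* of $x$ is a minimizer whose support indexes linearly independent atoms. Codes exist by linear programming. A code is *deficient* if it has fewer than $d$ nonzero entries. The population, empirical and leave-one-out objectives are
$$
L(D)=\mathbb E\|D^*\alpha\|_D,\qquad L_n(D)=\frac1n\sum_{l=1}^n\|x^{(l)}\|_D,\qquad L_n^{(-i)}(D)=\frac1n\sum_{l\ne i}\|x^{(l)}\|_D .
$$

**Definition (Sharpness).** For an objective $F$ on $\mathbb B_m$, let
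$$
\operatorname{sh}(F,D)=\liminf_{D'\to D}\frac{F(D')-F(D)}{\|D'-D\|_F}.
$$
We call $D$ a *sharp local minimum* of $F$ if $\operatorname{sh}(F,D)>0$. We call it *leave-one-out sharp* if it is a sharp local minimum of every $L_n^{(-i)}$.

Sharpness $\epsilon$ in the sense of WWY means $\operatorname{sh}(F,D)\ge\epsilon$.

### 2.1 Assumptions and models

**Assumption A (no cancellation).** For each fixed $c\in\mathbb R^K$, almost surely $\sum_jc_j\alpha_j=0$ implies $c_j\alpha_j=0$ for all $j$.

This is Assumption II of WWY. It holds whenever the nonzero entries of $\alpha$ have a joint density given the support. It therefore covers their Bernoulli type and exact sparse models. One example is $BG(p)$, whose entries are independent products of a Bernoulli$(p)$ variable and a standard Gaussian.

Let $Y\subset\mathbb R^K$ be a fixed subspace. Applying the assumption to a basis of $Y^\perp$ gives, almost surely,
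$$
\alpha\in Y\ \Longrightarrow\ e_j\in Y\text{ for all }j\in\operatorname{supp}\alpha. \tag{1}
$$

**Definition (Admissibility).** A dictionary $D$ is *admissible* for a family of signals if $D^*$ is complete, or if codes of these signals can be chosen so that
$$
D_{T\cup T'}\text{ has independent columns whenever }T,T'\text{ are supports of deficient codes.}\tag{2}
$$
For $L$, the family is any set of signals of probability one.

**Remarks:** If $D^*$ is complete, every candidate of every size is admissible. In general, (2) holds if any $d$ atoms of $D$ are independent and each deficient code has at most $d/2$ nonzero entries. The condition does not require $D$ to be near $D^*$, or its codes to be as sparse as $\alpha$.

## 3 Main Theoretical Results

### 3.1 The population case

**Theorem 1 (Unique sharp local minimum).** *Suppose Assumption A holds and $\mathbb E\|\alpha\|_2<\infty$. Let $m\ge K$ and $D\in\mathbb B_m$.*

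*(i) If $D$ is an admissible sharp local minimum of $L$, then $D\simeq D^*$.*

*(ii) Suppose $D^*$ is complete and that, for some index $h$ and some $\epsilon>0$,*
$$L(D')-L(D)\ge\epsilon\|D'_h-D_h\|_2-o(\|D'-D\|_F).$$
*Then $D_h=\pm a_j$ for some $j$.*

**Remarks:** The case $m=K=d$ of (i) is the uniqueness theorem of WWY. Part (ii) applies even at a spurious minimum: any single atom at which the objective is sharp is a true atom. As in WWY, the theorem does not decide whether $D^*$ itself is sharp.

For an overcomplete reference, part (i) fails without admissibility.

**Proposition 2 (Counter-example).** *Let $d=4$ and $K=5$. There are $D^*,D\in\mathbb B_5$, each with any four atoms independent and sharing no atom up to sign, that are both sharp local minima of $L$ under $BG(p)$ for all small $p>0$. The same holds for $BG(p)$ conditioned on having at most two nonzero entries.*

In the conditioned model, $D^*$ is admissible. The deficient codes in $D$ have at most three nonzero entries. So the bound $d/2$ in the remarks after (2) cannot be raised to $d/2+1$.

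### 3.2 The finite sample case

From now on, $\alpha^{(1)},\dots,\alpha^{(n)}$ are independent and each satisfies Assumption A. They need not be identically distributed.

**Theorem 3 (Exact uniqueness).** *For every $n$, the following holds with probability one. For all $m\ge K$, every $D\in\mathbb B_m$ that is admissible for the sample and leave-one-out sharp satisfies $D\simeq D^*$.*

Thus an admissible spurious minimum owes its sharpness, in some direction, to a single observation. To quantify this, define
$$
R=\max_{\|u\|_2=1}\frac1n\sum_i|\langle u,x^{(i)}\rangle|,\qquad r=\min_{\|u\|_2=1}\frac1n\sum_i|\langle u,x^{(i)}\rangle|,\qquad \kappa=\frac Rr .
$$
These numbers depend only on the data. Bounds involving $\kappa$ are read as infinite if $r=0$. Let $N(D)$ be the least number of signals that must be discarded to make $D$ admissible. In particular, $N(D)=0$ if $D^*$ is complete.

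**Theorem 4 (Sharpness gap).** *With probability one, the following hold simultaneously for all $m\ge K$ and all $D\in\mathbb B_m$ with $D\not\simeq D^*$.*

*(i) In general,*
$$\operatorname{sh}(L_n,D)\le\frac{1+N(D)}{n}\,d^2\kappa^2\max_i\|x^{(i)}\|_2 .$$

*(ii) If $m=K=d$, then*
$$\operatorname{sh}(L_n,D)\le\frac1n\|D^{-1}\|_2^2\max_i\|x^{(i)}\|_2, \tag{3}$$
$$\operatorname{sh}(L_n,D)\le\frac{\sqrt{2K}}n\,\kappa^2\|D^*\|_2\max_i\|\alpha^{(i)}\|_\infty. \tag{4}$$

**Remarks:** Suppose $\|\alpha\|_\infty\le\Lambda$. By (3), the probability that WWY show to vanish in the limit is exactly zero once $n>\rho^2\|D^*\|_2\Lambda\sqrt K/\epsilon$. Since $\|D^*\|_2\le\sqrt K$, this contains their theorem. Bound (4) removes the restriction on $D^{-1}$.

Spurious sharp minima do occur, and they attain (3).

**Proposition 5 (Optimality).** *Let $\epsilon\in(0,1)$ and $D^*=I$. Let $\mathcal E$ be the event that $D^*$ is a sharp local minimum of $L_n$ and some $D\in\mathbb B_K$ with $D\not\simeq D^*$ has sharpness at least $1-\epsilon$ times the right side of (3).*

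*(i) If $K\ge2$ is a power of two and $n/(2K)$ is an odd integer, there are independent coefficients satisfying Assumption A with $P(\mathcal E)\ge1-\epsilon$.*

*(ii) If $K=2$ and $n$ is large enough, there are i.i.d. coefficients satisfying Assumption A with $P(\mathcal E)\ge\frac18-\epsilon$.*

The laws here depend on $n$. The proposition shows that (3) is optimal as a distribution-free bound, and that the deletion in Theorem 3 is necessary.

We now compare these bounds with the sharpness of $D^*$. For a square dictionary and $\delta\in\mathbb R^K$ with $\delta_k=0$, put
$$
f_k(\delta,\beta)=|\langle\delta,\beta\rangle|\mathbf 1(\beta_k=0)+\operatorname{sign}(\beta_k)\langle\delta,\beta\rangle-\sum_j\delta_jM_{kj}|\beta_j| .
$$
A complete $D^*$ has *margin* $g>0$ if $\mathbb Ef_k(\delta,\alpha)\ge g\|\delta\|_2$ for all such $k$ and $\delta$, with $M=D^{*\top}D^*$. The local identifiability condition of WWY gives the margin $c_\alpha(1-|||B(\alpha,M^*)|||^*_\alpha)$, in their notation. An orthogonal $D^*$ under $BG(p)$ has margin $p(1-p)\sqrt{2/\pi}$.

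**Corollary 6 (Linear sample size).** *Let $D^*$ be complete with margin $g$. Let the coefficients be i.i.d., with sub-Gaussian norm $\|\langle u,\alpha\rangle\|_{\psi_2}\le\sigma$ for all unit vectors $u$. Suppose*
$$n\ge C(K+\log n)\,\sigma^2\|D^*\|_2^2/g^2 .$$
*Then with probability at least $1-1/n$, the reference has sharpness at least $g/2$ for $L_n$ and for every $L_n^{(-i)}$. It is then the only leave-one-out sharp dictionary of any size, and every $D\in\mathbb B_K$ with $D\not\simeq D^*$ satisfies*
$$\operatorname{sh}(L_n,D)\le C\,\frac{\sigma^3\|D^*\|_2^3\|(D^*)^{-1}\|_2^2}{g^2}\cdot\frac{\sqrt{K\log n}}{n}.$$

The order $K$ cannot be improved: by Lemma A.2(b), no square dictionary is sharp when $n<K-1$.

## 4 An algorithm for certifying the reference dictionary

Call $\Delta\in\mathbb R^{d\times m}$ *tangent* at $D$ if $\langle D_h,\Delta_h\rangle=0$ for all $h$. A tangent $\Delta$ is *flat* for a code $\beta$ with support $T$ if
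$$\Delta\beta\in\operatorname{span}D_T .$$
These conditions are linear in $\Delta$. The following test therefore needs only linear programs and rank computations, which we assume to be exact.

**Algorithm 1.** The input is $D\in\mathbb B_m$ with $m\ge K$, together with the signals.

1. Check that no two atoms agree up to sign.
2. Compute a code of each signal. Unless $D^*$ is known to be complete, check (2).
3. For each $i$, check that only $\Delta=0$ is flat for the codes of all signals other than $x^{(i)}$.
4. Certify $D$ if every check succeeds.

**Proposition 7.** *With probability one, Algorithm 1 certifies no $D\not\simeq D^*$, even if $D$ was computed from the same data. It certifies every leave-one-out sharp $D$ that passes step 2.*

In the setting of Corollary 6, it certifies $D^*$ with probability at least $1-1/n$.

## 5 Conclusions and future work

Sharpness that survives the deletion of any one sample identifies a complete reference dictionary exactly, at every sample size. For an overcomplete reference, it does so among admissible candidates.

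Several questions remain. The dictionary in Proposition 2 is coherent, and we do not know whether admissibility can be dropped for sufficiently incoherent references. We do not claim that the powers of $d$ and $\kappa$ in Theorem 4 are optimal. Additive noise is not treated here.

## Appendix: Proofs

### Lemmas

For a tangent $\Delta$, let $D(t)$ be $D+t\Delta$ with its columns normalized. Then $D(t)=D+t\Delta+O(t^2)$. Let $\gamma(D)=\max_{\|y\|_2=1}\|y\|_D$, which is locally bounded in $D$.

If $\beta$ is a code of $x$ in $D$, then $\|x\|_{D'}\le\|\beta\|_1+\|(D-D')\beta\|_{D'}$. Hence
$$
\big|\|x\|_{D'}-\|x\|_D\big|\le\gamma(D)\gamma(D')\|D'-D\|_F\|x\|_2. \tag{5}
$$
Each of our objectives $F$ is thus locally Lipschitz. Compactness of the unit sphere gives
$$
\operatorname{sh}(F,D)=\min_{\Delta\text{ tangent},\ \|\Delta\|_F=1}\ \liminf_{t\downarrow0}\frac{F(D(t))-F(D)}t. \tag{6}
$$
If two atoms of $D$ agree up to sign, moving one of them cannot increase any $\|x\|_D$. Dictionaries with such *repeated atoms* therefore have sharpness at most zero.

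**Lemma A.1.** *Let $\beta$ be a code of $x$ and let $\Delta$ be tangent. Then*
$$
J(x):=\limsup_{t\downarrow0}\frac{\|x\|_{D(t)}+\|x\|_{D(-t)}-2\|x\|_D}{2t}\le\gamma(D)^2\|\Delta\|_F\|x\|_2,
$$
*and $J(x)\le0$ if $\Delta$ is flat for $\beta$. Moreover,*
$$\operatorname{sh}(L_n,D)\|\Delta\|_F\le\frac1n\sum_lJ(x^{(l)}),$$
*and likewise for $L_n^{(-i)}$ with the $i$-th term omitted.*

*Proof.* Let $T=\operatorname{supp}\beta$ and take any $v$ with $Dv=\Delta\beta$. Then $D(t)(\beta-tv)=x+O(t^2)$, so $\|x\|_{D(t)}\le\|\beta-tv\|_1+O(t^2)$. For small $t>0$,
$$\|\beta-tv\|_1+\|\beta+tv\|_1-2\|\beta\|_1=2t\|v_{T^c}\|_1 .$$
Thus $J(x)\le\|v_{T^c}\|_1$. We can choose $v$ with $\|v\|_1=\|\Delta\beta\|_D\le\gamma(D)^2\|\Delta\|_F\|x\|_2$. If $\Delta$ is flat, we can instead choose $v$ supported on $T$. For the last claim, apply the definition of sharpness along $D(t)$ and $D(-t)$ and average. ∎

The next lemma restates the first-order calculation of Gribonval and Schnass (2010) and WWY.

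**Lemma A.2.** *Let $m=K=d$ and $\beta^{(i)}=D^{-1}x^{(i)}$, and let $q_k$ be the $k$-th row of $D^{-1}$.*

*(a) If $g\geq 0$ and $\frac1n\sum_if_k(\delta,\beta^{(i)})\ge g\|\delta\|_2$ for all $k$ and all $\delta$ with $\delta_k=0$, then $\operatorname{sh}(L_n,D)\ge g$.*

*(b) For every $k$ and every unit vector $\delta$ with $\delta_k=0$,*
$$\operatorname{sh}(L_n,D)\le\frac{\|q_k\|_2}n\sum_{i:\,\beta^{(i)}_k=0}|\langle\delta,\beta^{(i)}\rangle| .$$

*Proof.* Each tangent $\Delta$ has a unique expression
$$\Delta_j=-\sum_k\delta^k_j(D_k-M_{kj}D_j),\qquad \delta^k_k=0 .$$
The derivative of $D(t)^{-1}x$ at zero is $-D^{-1}\Delta\beta$. Its $k$-th entry is $\langle\delta^k,\beta\rangle-\beta_k\sum_l\delta^l_kM_{lk}$. So the right derivative of $\|x\|_{D(t)}$ is $\sum_kf_k(\delta^k,\beta)$. Since $\|\Delta\|_F\le\sum_k\|\delta^k\|_2$, (a) follows from (6).

For (b), take $\delta^k=\pm\delta$ and all other $\delta^l=0$, and average the two derivatives. Here $\|\Delta\|_F^2=\sum_j\delta_j^2(1-M_{kj}^2)$. For $j\neq k$ we have $\langle q_k,D_k-M_{kj}D_j\rangle=1$, which gives $1-M_{kj}^2\ge\|q_k\|_2^{-2}$. ∎

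Call a code of $x=D^*\alpha$ with support $T$ *structural* if $a_j\in\operatorname{span}D_T$ for all $j\in\operatorname{supp}\alpha$.

**Lemma A.3.** *Let $m\ge K$ and let $D\in\mathbb B_m$ have no repeated atoms. Consider any family of structural codes, and suppose that $D^*$ is complete or (2) holds. If only $\Delta=0$ is flat for the whole family, then $D\simeq D^*$.*

*Proof.* First suppose that $D^*$ is complete. Let $P_j=D^*e_je_j^\top(D^*)^{-1}$, and define a tangent direction $\Delta^{(j)}$ by
$$
\Delta^{(j)}_h=P_jD_h-\langle D_h,P_jD_h\rangle D_h. \tag{7}
$$
For a structural code $\beta$ with support $T$,
$$\Delta^{(j)}\beta=\alpha_ja_j-\sum_{h\in T}\beta_h\langle D_h,P_jD_h\rangle D_h\in\operatorname{span}D_T .$$
So $\Delta^{(j)}$ is flat for the family and must vanish. Each $D_h$ is then an eigenvector of every $P_j$, and hence equals some $\pm a_j$. Since $D$ has full rank and no repeated atoms, $D\simeq D^*$.

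Now suppose that (2) holds. Let $S$ be the union of $\operatorname{supp}\alpha$ over the signals with deficient codes. For $j\in S$, take such a signal with $\alpha_j\ne0$, and write $a_j=Dw_j$ with $w_j$ supported within the support of its code. By (2), $w_j$ does not depend on the signal chosen. Every deficient code equals $\sum_j\alpha_jw_j$, because both vectors represent $x$ using the same independent atoms.

Codes that are not deficient impose no condition on $\Delta$. A tangent $\Delta$ is therefore flat for the whole family as soon as
$$
\Delta w_j\in\operatorname{span}D_{\operatorname{supp}w_j}\quad\text{for all }j\in S. \tag{8}
$$
These are $\sum_{j\in S}(d-\|w_j\|_0)$ linear equations on a space of dimension $m(d-1)$. They have only the zero solution, so
$$m(d-1)\le\sum_{j\in S}(d-\|w_j\|_0)\le K(d-1).$$
Hence $m=K$, $|S|=K$, and every $w_j$ has one nonzero entry. So each $a_j$ is an atom of $D$ up to sign. Every atom $D_h$ arises in this way, since otherwise any tangent $\Delta$ supported on column $h$ would solve (8). Thus $D\simeq D^*$. ∎

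The next lemma replaces uniform convergence in the finite sample analysis.

**Lemma A.4.** *With probability one, the following holds for all nonempty $I\subset\{1,\dots,n\}$, all $m\ge K$, all $D\in\mathbb B_m$ without repeated atoms, and all codes $(\beta^{(l)})_{l\in I}$ of the signals in $I$. Suppose that $D^*$ is complete or these codes satisfy (2). If, for each $i\in I$, only $\Delta=0$ is flat for $(\beta^{(l)})_{l\in I\setminus\{i\}}$, then $D\simeq D^*$.*

*Proof.* Fix $I$, $m$, $i\in I$ and subsets $T_l\subset\{1,\dots,m\}$ for $l\in I$. There are countably many such choices. Let
$$Z=\{D'\in\mathbb B_m:\ x^{(l)}\in\operatorname{span}D'_{T_l}\text{ for all }l\in I\setminus\{i\}\}.$$
Consider the event that some isolated point $D'$ of $Z$ satisfies $x^{(i)}\in\operatorname{span}D'_{T_i}$, while $a_j\notin\operatorname{span}D'_{T_i}$ for some $j\in\operatorname{supp}\alpha^{(i)}$. By the Tarski–Seidenberg theorem this is a semialgebraic condition on the coefficients, so it is measurable.

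Condition on the samples other than $i$. Then $Z$ is fixed and has at most countably many isolated points. For each of them, apply (1) to $Y=\{y:D^*y\in\operatorname{span}D'_{T_i}\}$. By independence and Fubini's theorem, the event has probability zero. Discard all these null events.

Now take $D$ and codes as in the statement, with $T_l=\operatorname{supp}\beta^{(l)}$, and fix $i\in I$. We claim that $D$ is isolated in $Z$. Otherwise there is a sequence $D^s\in Z\setminus\{D\}$ converging to $D$. After passing to a subsequence, $(D^s-D)/\|D^s-D\|_F$ converges to a unit tangent $\Delta$.

For $l\in I\setminus\{i\}$, write $x^{(l)}=D^s\beta^{l,s}$ with $\beta^{l,s}$ supported within $T_l$. Since $D_{T_l}$ has independent columns, $\beta^{l,s}\to\beta^{(l)}$. Also
$$(D^s-D)\beta^{l,s}=D(\beta^{(l)}-\beta^{l,s})\in\operatorname{span}D_{T_l}.$$
Dividing by $\|D^s-D\|_F$ and taking limits shows that $\Delta$ is flat for all $l\in I\setminus\{i\}$. This contradicts the hypothesis.

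So $D$ is isolated, and by the first part $\beta^{(i)}$ is structural. This holds for every $i\in I$, and Lemma A.3 applies. ∎

**Lemma A.5.** *If $D$ is a local minimum of $L_n$ and $r>0$, then $\gamma(D)\le d\kappa$. If $D$ is also square, every row $q_k$ of $D^{-1}$ satisfies $\|q_k\|_2\le\kappa$.*

*Proof.* Choose codes and put $b_h=\frac1n\sum_i|\beta_h^{(i)}|$. Fix $k$ and a small $t>0$. Let $G=I-tD_kD_k^\top$, and let $D'$ be $GD$ with its columns normalized. Then $D'_k=D_k$ and $\|GD_h\|_2=1-tM_{kh}^2+O(t^2)$.

The identity $x=\sum_h\beta_hGD_h+t\langle D_k,x\rangle D_k$ gives
$$L_n(D')\le L_n(D)-t\sum_hb_hM_{kh}^2+tR+O(t^2).$$
By local minimality, $\sum_hb_hM_{kh}^2\le R$. In the square case this yields $r\|q_k\|_2\le b_k\le R$.

In general, let $A=\sum_hb_hD_hD_h^\top$, whose trace is $L_n(D)$. Then
$$\frac{L_n(D)^2}{d}\le\operatorname{tr}A^2=\sum_{k,h}b_kb_hM_{kh}^2\le R\,L_n(D),$$
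so $L_n(D)\le dR$. By duality, $\gamma(D)=\max\{\|\nu\|_2:\|D^\top\nu\|_\infty\le1\}$. Each such $\nu$ satisfies
$$r\|\nu\|_2\le\frac1n\sum_i|\langle\nu,x^{(i)}\rangle|\le L_n(D)\le dR.\qquad∎$$

### Proofs of Propositions

**Proof of Proposition 2.** Indices are taken modulo 5.

*Step 1: the dictionaries.* Let $\Gamma(c)$ be the circulant matrix with first row $(1,c,-\frac12-c,-\frac12-c,c)$. The matrix $\Gamma(-7/9)$ has eigenvalue $0$ on the all-ones vector. Its other eigenvalues are $\frac54\pm\frac{19\sqrt5}{36}>0$, each twice. So it is the Gram matrix of unit vectors $a_0,\dots,a_4$ that span $\mathbb R^4$ and sum to zero. These form $D^*$.

Put $D_j=\frac32(a_{2j}+a_{2j+1})$. Direct computation gives
$$D^\top D=\Gamma(1/8),\qquad \sum_jD_j=0,\qquad a_{2j+4}=-\tfrac23(D_j+D_{j+1}).$$
Both dictionaries have kernel spanned by the all-ones vector, so any four of their atoms are independent. No $D_j$ equals any $\pm a_i$.

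The permutations $j\mapsto\pm j+l$ of the $a_j$ are induced by orthogonal maps. These maps preserve the law of the signal, and they also act on the $D_j$ as the full dihedral group.

*Step 2: a criterion.* Let $U$ be either dictionary, with Gram matrix $\Gamma(c)$. The unique $\ell_1$ minimizer for $x=Uv$ is $\beta=v-\operatorname{median}(v)\mathbf 1$.

Call $\nu$ a *dual vector* of $x$ if $y=U^\top\nu$ lies in $[-1,1]^5$ and $y_j=\operatorname{sign}\beta_j$ on $T=\operatorname{supp}\beta$. Call it *strict* if $|y_j|<1$ off $T$. Dual vectors exist by duality. Every $y$ with zero sum comes from a unique $\nu$.

Let $\Delta$ be tangent and let $\beta_t$ be a code of $x$ in $U(t)$. By (5) and uniqueness, $\beta_t\to\beta$. For any dual vector $\nu'$,
$$\|x\|_{U(t)}\ge\langle\nu',U\beta_t\rangle=\|x\|_U-\langle\nu',(U(t)-U)\beta_t\rangle .$$
Suppose we can select dual vectors $\nu=\nu(\alpha)$ such that
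$$
\mathbb E[\nu\beta^\top]=bU,\qquad b=\tfrac15\mathbb E\|\beta\|_1. \tag{9}
$$
Then $\mathbb E\langle\nu,\Delta\beta\rangle=0$. Fatou's lemma, justified by (5), gives
$$\liminf_{t\downarrow0}\frac{L(U(t))-L(U)}t\ge\mathbb E\max_{\nu'}\langle\nu-\nu',\Delta\beta\rangle .$$
The integrand is nonnegative. A strict $\nu$ can be moved slightly in any direction orthogonal to $\operatorname{span}U_T$, so in that case the integrand is positive unless $\Delta$ is flat for $\beta$.

By (6), two things remain. We must arrange (9), and show that only $\Delta=0$ is flat for almost all signals whose selected dual vector is strict.

*Step 3: arranging (9).* If $\|\alpha\|_0\ge2$, select the $y$ that is constant off $T$. It is obtained by averaging those entries of any dual vector.

If $\|\alpha\|_0=1$, then up to sign, scale and cyclic shift the code is given below. We select $y$ accordingly, using a parameter $\theta$:
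$$
\begin{aligned}
U=D^*:&\quad \beta=(1,0,0,0,0), & y&=(1,\theta,-\tfrac12-\theta,-\tfrac12-\theta,\theta);\\
U=D:&\quad \beta=(1,1,0,0,0), & y&=(1,1,2\theta-1,-4\theta,2\theta-1).
\end{aligned}
$$
These are strict for $\theta\in(-1,\frac12)$ and $\theta\in(0,\frac14)$ respectively. In each case the interval contains $c$.

The selection commutes with the dihedral symmetries. So $\mathbb E[y\beta^\top]$ is a symmetric circulant matrix with diagonal $b$ and zero column sums. Condition (9) says that this matrix equals $b\Gamma(c)$. It therefore reduces to the single equation
$$\mathbb E\phi=c\,\mathbb E\|\beta\|_1,\qquad \phi=\tfrac12\sum_j\beta_j(y_{j-1}+y_{j+1}).$$
When $\|\alpha\|_0=1$, we have $\phi=\theta\|\beta\|_1$ for both dictionaries. The equation becomes
$$(\theta-c)\,\mathbb E\big[\|\beta\|_1;\ \|\alpha\|_0=1\big]=\mathbb E\big[c\|\beta\|_1-\phi;\ \|\alpha\|_0\ge2\big].$$
In both models the expectation on the left has order $p$, while the right side is $O(p^2)$ and does not depend on $\theta$. The solution $\theta=c+O(p)$ lies in the required interval for small $p$.

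*Step 4: no flat direction.* For $U=D^*$, flatness for the one-sparse signals makes each $\Delta_j$ parallel to $a_j$. Tangency then gives $\Delta=0$.

For $U=D$, these signals give
$$
\Delta_j+\Delta_{j+1}\in\operatorname{span}(D_j,D_{j+1})\quad\text{for all }j. \tag{10}
$$
With positive probability, $x=\alpha_0a_0+\alpha_1a_1$ with $\alpha_0>\alpha_1>0$. Its code is $\frac23(\alpha_1,0,0,\alpha_1-\alpha_0,\alpha_1-\alpha_0)$, and the selected $y=(1,\frac12,\frac12,-1,-1)$ is strict. Flatness and (10) give $\Delta_0\in\operatorname{span}(D_0,D_3,D_4)$. By reflection, also $\Delta_0\in\operatorname{span}(D_0,D_1,D_2)$.

These two hyperplanes meet in $\operatorname{span}(D_0,D_1+D_2)$. Shifting indices,
$$\Delta_j=\lambda_jD_j+t_j(D_{j+1}+D_{j+2})\quad\text{for all }j.$$
In the basis $D_j,\dots,D_{j+3}$, the last coordinate of $\Delta_j+\Delta_{j+1}$ is $t_{j+1}$. It vanishes by (10). Tangency then gives $\lambda_j=0$, so $\Delta=0$. ∎

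**Proof of Proposition 5.** Let $H$ be a $K\times K$ Hadamard matrix with columns $h_l$. Take $\alpha^{(i)}=\bar\alpha^{(i)}+\eta\zeta^{(i)}$, where each $\bar\alpha^{(i)}$ is $0$, some $\pm e_j$, or some $\pm h_l$. On the support of $\bar\alpha^{(i)}$, the entries of $\zeta^{(i)}$ are independent and uniform on $[-1,1]$. Its other entries are zero. Assumption A holds for $0<\eta<1$.

Signs of samples do not affect $L_n$, so we take them positive. Let $n_j$ count the samples of type $e_j$, and let $\mu_l$ count those of type $h_l$, which we call cluster $l$. Put $\tau_{kl}=K^{-1}\sum_jn_jH_{jk}H_{jl}$, and suppose that
$$
\tau_{kl}+\mu_l\text{ is an odd integer and }|\tau_{kl}|<\mu_l\quad\text{for all }k\ne l. \tag{11}
$$
Fix the $\bar\alpha^{(i)}$ and $\zeta^{(i)}$, and let $\eta\to0$.

Within a cluster, the numbers $s_{ik}=\langle h_k,\zeta^{(i)}\rangle$ are almost surely distinct for each $k$. By (11), cluster $l$ contains an index $i(k,l)$ with
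$$\sum_{i\in\text{cluster }l}\operatorname{sign}(s_{ik}-s_{i(k,l),k})=-\tau_{kl}.$$
For small $\eta$ there is a unique $q_k=h_k+\sum_{l\ne k}u_{kl}h_l$ orthogonal to $\alpha^{(i(k,l))}$ for all $l\ne k$. It has $u_{kl}=-\eta s_{i(k,l),k}/K+O(\eta^2)$. For $i$ in cluster $l\neq k$,
$$\langle q_k,\alpha^{(i)}\rangle=\eta(s_{ik}-s_{i(k,l),k})+O(\eta^2).$$

Let $D\in\mathbb B_K$ be the dictionary whose inverse has positive multiples of the $q_k$ as rows. Then $D\to H/\sqrt K$ and $M\to I$, and the codes in cluster $l$ tend to $\sqrt Ke_l$. The nonzero samples with $\beta_k^{(i)}=0$ are exactly the $i(k,l)$.

Consider $\sum_i\operatorname{sign}(\beta^{(i)}_k)\beta^{(i)}_l$ for $l\ne k$. In the limit, cluster $l$ contributes $-\sqrt K\tau_{kl}$, the samples of types $e_j$ contribute $\sqrt K\tau_{kl}$, and the others contribute zero. Therefore
$$\sum_if_k(\delta,\beta^{(i)})\to\sqrt K\|\delta\|_1$$
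uniformly over unit $\delta$ with $\delta_k=0$. Lemma A.2(a) gives $\operatorname{sh}(L_n,D)\ge(\sqrt K-o(1))/n$, while the right side of (3) tends to $\sqrt K/n$.

At $D^*=I$, we have instead
$$
\sum_if_k(\delta,\alpha^{(i)})\to\sum_{j\ne k}\Big(n_j|\delta_j|+\delta_j\sum_l\mu_lH_{kl}H_{jl}\Big). \tag{12}
$$

For (i), choose the $\bar\alpha^{(i)}$ deterministically, with all $n_j$ and $\mu_l$ equal to $n/(2K)$. Then $\tau_{kl}=0$, condition (11) holds, and the limit in (12) is $\frac n{2K}\|\delta\|_1$. So $P(\mathcal E)\to1$ as $\eta\to0$.

For (ii), let the two entries of $\bar\alpha$ be independent, taking the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Take $h_1=(1,1)$ and $h_2=(1,-1)$, so that $\tau_{12}=\tau_{21}=(n_1-n_2)/2$. With probability tending to one as $n\to\infty$, the inequalities in (11) hold and the limit in (12) is at least $n\|\delta\|_1/8$.

The parity conditions in (11) say that
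$$(n_1-n_2+2\mu_1,\ \mu_1+\mu_2)=(2,0)\quad\text{in }\mathbb Z_4\times\mathbb Z_2 .$$
The left side is an irreducible aperiodic random walk on this group, so the probability tends to $1/8$. Choose $n$ large and then $\eta$ small. ∎

**Proof of Proposition 7.** The first claim is Lemma A.4 with $I=\{1,\dots,n\}$. A leave-one-out sharp dictionary has no repeated atoms, and it passes step 3 by Lemma A.1. ∎

### Proof of Corollary 6

We use Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) in the following form. Let $X$ be a process on the unit ball of a subspace of $\mathbb R^K$, with $X_0=0$ and $\|X_u-X_v\|_{\psi_2}\le\tau\|u-v\|_2$. Then $\sup_u|X_u|\le C\tau(\sqrt K+z)$ with probability at least $1-2e^{-z^2}$.

Apply this with $\tau=C\sigma/\sqrt n$ to the centered empirical means of
$$|\langle u,\alpha\rangle|\qquad\text{and}\qquad|\langle\delta,\alpha\rangle|\mathbf 1(\alpha_k=0)+\operatorname{sign}(\alpha_k)\langle\delta,\alpha\rangle,\quad k=1,\dots,K.$$
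With probability at least $1-1/(2n)$, all $K+1$ suprema are at most $\eta=C\sigma\sqrt{(K+\log n)/n}$. By the assumption on $n$, we have $\eta\le g/(8\|D^*\|_2)$.

The margin satisfies $g\le C\sigma$, so $n\ge K$. A union bound then gives $\max_i\|\alpha^{(i)}\|_\infty\le C\sigma\sqrt{\log n}$ with probability at least $1-1/(2n)$. We work on both events.

Each row of $D^{*\top}D^*$ has norm at most $\|D^*\|_2$. Taking $u=e_j$ above, the empirical mean of the last term of $f_k$ deviates by at most $\eta\|D^*\|_2\|\delta\|_2$. Hence
$$\frac1n\sum_if_k(\delta,\alpha^{(i)})\ge\tfrac34g\|\delta\|_2 .$$
Deleting one sample changes the left side by at most
$$\frac2n\|\alpha^{(i)}\|_2\|\delta\|_2\le C\sigma\sqrt{K/n}\,\|\delta\|_2\le\tfrac14g\|\delta\|_2 .$$
Lemma A.2(a), which applies equally to $L_n^{(-i)}$, gives the claims about $D^*$. Uniqueness follows from Theorem 3.

It remains to bound $\kappa$. Averaging the margin inequality over $\pm\delta$ gives $\mathbb E|\langle\delta,\alpha\rangle|\mathbf 1(\alpha_k=0)\ge g\|\delta\|_2$. For a unit vector $u$, let $k$ index its smallest entry in absolute value, and obtain $\delta$ by setting that entry to zero. This shows $\mathbb E|\langle u,\alpha\rangle|\ge g/\sqrt2$.

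The empirical mean of $|\langle u,\alpha\rangle|$ thus lies between $g/2$ and $C\sigma$. So $\kappa\le C\sigma\|D^*\|_2\|(D^*)^{-1}\|_2/g$, and (4) gives the last claim. ∎

### Proofs of Theorems

**Proof of Theorem 1.** Fix $D$. Apply (1) to the finitely many subspaces $\{y:D^*y\in\operatorname{span}D_T\}$. Almost surely, every code of $D^*\alpha$ is structural.

Suppose $\Delta$ is flat for a code of almost every signal. Lemma A.1, the bound (5) and the reverse Fatou lemma give
$$
L(D(t))+L(D(-t))-2L(D)\le o(t)\quad\text{as }t\downarrow0. \tag{13}
$$

In (i), $D$ is sharp. So it has no repeated atoms, and (13) forces every such $\Delta$ to vanish. Apply Lemma A.3 to the codes given by admissibility, restricted to the set of probability one on which they are structural. This gives $D\simeq D^*$.

In (ii), each direction $\Delta^{(j)}$ in (7) is flat for all structural codes. The hypothesis and (13) force $\Delta_h^{(j)}=0$ for every $j$. So $D_h$ is an eigenvector of every $P_j$, and equals some $\pm a_j$. ∎

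**Proof of Theorem 3.** Work on the event of Lemma A.4. Let $D$ be admissible and leave-one-out sharp, and take the codes given by admissibility. Then $D$ has no repeated atoms. If a nonzero $\Delta$ were flat for all codes except possibly the $i$-th, Lemma A.1 would give $\operatorname{sh}(L_n^{(-i)},D)\le0$. So Lemma A.4 applies with $I=\{1,\dots,n\}$. ∎

**Proof of Theorem 4.** We may assume $\operatorname{sh}(L_n,D)>0$. Then $D$ is a local minimum without repeated atoms.

*(i)* Work on the event of Lemma A.4. Let $I$ index $n-N(D)$ signals for which $D$ is admissible. Since $D\not\simeq D^*$, some unit tangent $\Delta$ is flat for the codes of all but at most one signal in $I$. This is trivial if $I$ is empty. By Lemma A.1,
$$\operatorname{sh}(L_n,D)\le\frac{1+N(D)}n\,\gamma(D)^2\max_i\|x^{(i)}\|_2 .$$
Lemma A.5 bounds $\gamma(D)$ by $d\kappa$.

*(ii)* For $w\in\mathbb R^K$ with support $T$, call sample $i$ *accidental* if $\langle w,\alpha^{(i)}\rangle=0$ and $\alpha_T^{(i)}\ne0$. We claim that almost surely every nonzero $w$ has at most $|T|-1$ accidental samples.

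For each $i$, each $T$ and each $I\not\ni i$, condition on the samples in $I$ and apply (1) to $\alpha^{(i)}$ and
$$Y=\{y:\ y_T\in\operatorname{span}(\alpha^{(l)}_T:l\in I)\}.$$
There are finitely many such choices, and none involves $w$.

Suppose that for some $w$, one accidental vector $\alpha^{(i)}_T$ lies in the span of the others. Take $j\in T$ with $\alpha_j^{(i)}\ne0$. Then $(e_j)_T$ also lies in that span, which is orthogonal to $w_T$. This gives $w_j=0$, a contradiction. So the accidental vectors are linearly independent in $w_T^\perp$, which proves the claim.

Let $W=D^{-1}D^*$, so that $\beta^{(i)}=W\alpha^{(i)}$. Since $D\not\simeq D^*$, some row $w$ of $W$, say the $k$-th, has a support $T$ of size $t\ge2$. The space $\{\delta:\operatorname{supp}(W^\top\delta)\subset T\}$ has dimension $t$ and contains $e_k$. Let the columns of $O\in\mathbb R^{K\times(t-1)}$ be an orthonormal basis of its intersection with $\{\delta_k=0\}$.

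For $\delta=Oy$, we have $\langle\delta,\beta^{(i)}\rangle=\langle y,O^\top W_T\alpha_T^{(i)}\rangle$. So only accidental samples contribute to the sum in Lemma A.2(b).

Let $A\in\mathbb R^{t\times(t-1)}$ have the accidental vectors $\alpha^{(i)}_T$ as columns, padded with zero columns. Put $Q=O^\top W_TA$. For every unit $y$,
$$
\operatorname{sh}(L_n,D)\le\frac{\|q_k\|_2}n\|Q^\top y\|_1. \tag{14}
$$
The sharpness is positive, so $Q$ is invertible. Let $y$ be the longest column of $(Q^\top)^{-1}$, normalized. Then $Q^\top y$ has a single nonzero entry, equal to $\langle Oy,\beta^{(i)}\rangle$ for some $i$. Its absolute value is at most $\|D^{-1}\|_2\|x^{(i)}\|_2$. Since $\|q_k\|_2\le\|D^{-1}\|_2$, this proves (3).

For (4), Hadamard's inequality applied to $(Q^\top)^{-1}$ gives $\|Q^\top y\|_1\le|\det Q|^{1/(t-1)}$. Put $B=O^\top W_T$ and $\Lambda=\max_i\|\alpha^{(i)}\|_\infty$. The Cauchy–Binet formula, with the Cauchy–Schwarz and arithmetic–geometric mean inequalities, yields
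$$
(\det Q)^2\le\det(BB^\top)\det(A^\top A)\le\Big(\frac{\|W\|_F^2}{t-1}\Big)^{t-1}(t\Lambda^2)^{t-1}.
$$
Hence $\|Q^\top y\|_1\le\sqrt2\,\|W\|_F\Lambda$. By Lemma A.5, $\|q_k\|_2\le\kappa$ and $\|W\|_F\le\sqrt K\kappa\|D^*\|_2$. Substituting into (14) proves (4). ∎
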